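# Exact Off-Support Analysis of the $\ell_2$-LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_2$-LASSO estimates a $k$-sparse vector $x_0\in\mathbb R^n$ from $m$ noisy Gaussian measurements, and its error is well understood as the dimensions grow. We ask what it puts outside the support of $x_0$ when the dimensions are fixed. The answer is exact and involves neither the signal nor the noise. Apart from outcomes with $m-k$ or more false alarms, the off-support columns are selected *independently*, each with probability $2Q(\lambda)$, where $\lambda$ is the regularizer parameter and $Q$ is the Gaussian tail function. After a randomized studentization, the false coefficients have the joint law of soft-thresholded white noise divided by one independent Gamma variable. We also show that the value of $\lambda$ below which the estimator interpolates lies, in distribution, between two Gaussian order statistics. Both bounds are sharp.

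## 1. Introduction

### 1.1 Motivation

Let $y=Ax_0+z\in\mathbb R^m$, where $A$ has i.i.d. $\mathcal N(0,1/m)$ entries and $x_0$ is supported on a set $S$ of size $k$. The $\ell_2$-LASSO, or square-root LASSO [2], is
$$
\hat x:=\arg\min_x\ \|y-Ax\|_2+\frac{\lambda}{\sqrt m}\|x\|_1. \tag{1}
$$
Thrampoulidis, Panahi, Guo and Hassibi [1] computed its limiting error at every noise variance $\sigma^2$. Their error curve is flat below a critical value $\lambda^\sigma_{\rm crit}$, which they place between
$$
\lambda^{\min}_{\rm crit}=Q^{-1}\Big(\frac12\,\frac{m}{n-k}\Big)
\quad\text{and}\quad
\lambda^{0}_{\rm crit}=Q^{-1}\Big(\frac12\,\frac{m-k}{n-k}\Big). \tag{2}
$$
The first number is read as zero if $m\ge n-k$.

Both numbers are Gaussian quantiles. They are what one would obtain if (1) ran $n-k$ independent tests at level $2Q(\lambda)$ on the off-support columns and stopped once it held $m$ columns in total. However, the columns compete for a common residual, and each selection changes that residual. How far is the independent-tests description from the truth at finite $m$ and $n$?

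### 1.2 Contribution

We show that, for each fixed $\lambda$, the description is exact in three respects.

* **False alarms.** Every $I\subset S^c$ with $|I|<m-k$ is the set of false alarms with probability exactly $p^{|I|}(1-p)^{n-k-|I|}$, where $p=2Q(\lambda)$ (Theorems 2.2 and 3.1).
* **Amplitudes.** The whole off-support error vector has an exact, parameter-free law after studentization, outside an event whose probability is a binomial tail (Theorem 2.5). Consequently, the debiased off-support coordinates can all be coupled at once to independent Gaussians (Theorem 3.3).
* **Critical parameter.** The interpolation threshold of the given instance lies stochastically between the $m$-th and the $(m-k)$-th largest of $n-k$ independent $|\mathcal N(0,1)|$ variables (Theorem 3.2). The constants (2) are the limits of these order statistics. At small noise we also obtain the fluctuations of the threshold (Theorem 3.4).

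Apart from Theorem 3.4, the results hold for every signal, every noise distribution, and arbitrary columns on the support, subject to a rank condition.

### 1.3 Relevant Literature

The limiting LASSO error was obtained by message passing in [4] and by Gordon's inequality in [1, 3]. Limiting false discovery proportions appear in [5], and the interpolating regime is treated in [6]. Finite-sample approximations for averages over coordinates are proved in [7, 8]. Normal approximations for the debiased LASSO are in [8, 9], and [8] also gives an exact leave-one-out test for one coordinate. These works cover on-support coordinates, which we do not, but they give no exact joint law. For a fixed design, exact laws are known [12, 13]. They depend on the design and the signal, or they condition on the selected model.

The closest work on false alarms is by Drysdale et al. [10]. They use a leave-one-out argument to bound by $2Q(\lambda)$ the probability that the square-root LASSO selects a given null column, which bounds the *mean* number of false alarms. The event of no false alarm can be handled by the primal-dual witness method [11]. To our knowledge, the independence of the selections and the law of the amplitudes are new.

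We borrow two techniques. Section 2.3 sums over the possible sets of binding constraints and varies the number of constraints. This idea comes from random sampling in optimization [14, 15]. In particular, the case $k=0$ of Theorem 3.2 also follows from the Beta law of Campi and Garatti [14], applied to the dual of basis pursuit. Section 2.4 uses the Kac–Rice formula, which has been applied to LASSO tests [16] and to empirical risk minimization [17]. Our new step is to leave the part of the Kac–Rice integral that involves the signal unevaluated, and to identify what is needed of it from a problem with one off-support column.

## 2. Analysis

### 2.1 Problem Setup

Fix $S\subset\{1,\dots,n\}$ with $|S|=k<m$, and put $N=n-k$. We assume the following.

* **(A1)** The entries of $A_{S^c}$ are i.i.d. $\mathcal N(0,1/m)$ and independent of $(y,A_S)$.
* **(A2)** The vector $y$ and the columns of $A_S$ are almost surely linearly independent.

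Both hold if $A$ is Gaussian, $x_0$ is supported on $S$, and $(x_0,z)$ is independent of $A$ with $z\neq0$ almost surely. In the proofs we condition on $(y,A_S)$ and treat it as deterministic.

Write $\|\cdot\|$ for the Euclidean norm. Let $G=\sqrt m A$ have columns $g_j$, and let $b=\sqrt m\,y$. Define
$$
\hat S=\operatorname{supp}\hat x,\qquad V=|\hat S\setminus S|,\qquad \nu=m-|\hat S|,\qquad r=\|b-G\hat x\|.
$$
Throughout, $\lambda>0$ is fixed, $p=2Q(\lambda)$, and $h\sim\mathcal N(0,I_N)$. The standard Gaussian density on $\mathbb R^d$ is $\varphi_d$. The maps
$$
\eta(t)=\operatorname{sign}(t)(|t|-\lambda)_+,\qquad \operatorname{clip}(t)=t-\eta(t)
$$
act on vectors entrywise.

### 2.2 Preliminaries

Program (1) minimizes $\|b-Gx\|+\lambda\|x\|_1$. Its dual maximizes $b^Tu$ subject to $\|u\|\le1$ and $\|G^Tu\|_\infty\le\lambda$. A pair $(x,u)$ is optimal if and only if $u$ is feasible and, for some $r\ge0$,
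$$
b=ru+Gx,\qquad r(1-\|u\|)=0,\qquad g_j^Tu=\lambda\operatorname{sign}(x_j)\ \text{ whenever }x_j\ne0. \tag{3}
$$
This $r$ is the residual norm. Since $b\neq0$, the dual solution is nonzero.

**Lemma 2.1 (General position).** *Assume (A2), and let $G_{S^c}$ have any density. Almost surely, $\hat x$ and $u$ are unique and one of the following holds:*

1. *$r>0$, $\|u\|=1$, $u\notin\operatorname{span}G_{\hat S}$, and $|\hat S|\le m-1$;*
2. *$r=0$, $\|u\|<1$, and $|\hat S|=m$.*

*Moreover, $|g_j^Tu|<\lambda$ for all $j\notin S\cup\hat S$.*

*Proof.* For $|E|\le m$ and a sign vector $v$, let $u_{E,v}$ be the minimum-norm solution of $G_E^Tu=\lambda v$. Almost surely:

* (a) any $m$ or fewer of $b,g_1,\dots,g_n$ are linearly independent;
* (b) $\|u_{E,v}\|\ne1$ whenever $E\not\subset S$;
* (c) $|g_j^Tu_{E,v}|\ne\lambda$ whenever $j\notin S\cup E$.

Claim (a) follows from (A2) and the existence of a density. For (b), $\|u_{E,v}\|^2$ is a rational function of $G_{S^c}$. It is nonconstant because it is at least $\lambda^2/\|g_j\|^2$ for $j\in E\setminus S$. Claim (c) holds because $u_{E,v}$ does not involve $g_j$.

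Take any optimal pair and let $E=\{j:|g_j^Tu|=\lambda\}\supset\hat S$. If $|E|>m$, choose $j\in E\setminus S$. Any $m$ other indices of $E$ determine $u$, which contradicts (c). Hence $|E|\le m$.

If $\|u\|<1$, then $r=0$, and (a) forces $|\hat S|=m$. Now let $\|u\|=1$. If $u$ lay in $\operatorname{span}G_E$, it would equal some $u_{E,v}$. Then (b) would give $E\subset S$, and (3) would put $b$ in $\operatorname{span}G_S$, contrary to (A2). So $u\notin\operatorname{span}G_E$ and $|E|\le m-1$, and (a) gives $r>0$.

In both cases $u$ determines $x$ through (3), and $x$ determines $u$. Every primal solution pairs with every dual solution, so both are unique.

Finally, if $j\notin S\cup\hat S$, then $u$ also solves the dual with column $j$ deleted. That solution does not involve $g_j$, so $|g_j^Tu|=\lambda$ has probability zero. ∎

### 2.3 Introducing Smaller Programs

For $I\subset S^c$, let $(\mathrm P_I)$ be the LASSO that uses only the columns in $S\cup I$, and let $u^I$ be its dual solution. A bar denotes normalization to unit length. Define
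$$
\mathcal I=\{j\in S^c:\ |g_j^T\bar u|\ge\lambda\}.
$$
By Lemma 2.1, almost surely
$$
\hat S\setminus S\subset\mathcal I,\qquad\text{with equality if } r>0. \tag{4}
$$

**Theorem 2.2 (Scores).** *Under (A1)–(A2), $\operatorname{clip}(G_{S^c}^T\bar u)$ has the law of $\operatorname{clip}(h)$ and is independent of $(y,A_S)$. In particular, $\mathcal I$ contains each index of $S^c$ independently with probability $p$.*

*Proof.* Almost surely, $\mathcal I=I$ if and only if
$$
|g_j^T\bar u^I|\ge\lambda\ \text{ for } j\in I,\qquad |g_j^T\bar u^I|<\lambda\ \text{ for } j\in S^c\setminus I, \tag{5}
$$
and in that case $u=u^I$. Indeed, if $\mathcal I=I$, the constraints outside $S\cup I$ are slack because $\|u\|\le1$. Thus (3) holds for $(\mathrm P_I)$, and $u=u^I$. Conversely, (5) makes $u^I$ feasible for the full dual, and hence optimal.

The first condition in (5) involves only $G_I$. Its probability $c_d$ depends on $I$ only through $d=|I|$, and it does not depend on $N$. Given $G_I$, the inner products in the second condition are i.i.d. $\mathcal N(0,1)$. Therefore
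$$
\mathbb P(\mathcal I=I)=c_d(1-p)^{N-d}.
$$
The same argument applies to the program with any $N'\le N$ off-support columns, so
$$
\sum_{d=0}^{N'}\binom{N'}{d}c_d(1-p)^{N'-d}=1,\qquad N'=0,\dots,N.
$$
This triangular system has the unique solution $c_d=p^d$.

Given $\mathcal I=I$, the scores in $S^c\setminus I$ are i.i.d. Gaussians conditioned on $(-\lambda,\lambda)$, independent of $G_I$. The signs of the scores in $I$ are uniform, since replacing $g_j$ by $-g_j$ leaves $u^I$ unchanged. This describes the law of $\operatorname{clip}(h)$, whatever the value of $(y,A_S)$. ∎

### 2.4 Analyzing the Smaller Programs

To find the amplitudes, we study $(\mathrm P_I)$ on the event that it selects all of $I$.

#### 2.4.1 Counting

Let $1\le d\le m-k-1$ and $s\in\mathbb R^d$, and let $X$ be an $m\times d$ standard Gaussian matrix. Call $(u,\xi,x)\in\mathbb R^m\times\mathbb R^S\times(\mathbb R^d\setminus\{0\})$ a *stationary point* if, with $J=\operatorname{supp}\xi$,
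$$
\|u\|=1,\quad u\notin\operatorname{span}G_J,\quad \|G_S^Tu\|_\infty\le\lambda,\quad G_J^Tu=\lambda\operatorname{sign}\xi_J,
$$
$$
X^Tu=s,\qquad b-G_S\xi-Xx=ru\ \text{ for some } r>0.
$$
Attach to it the marks $\theta=x/\|x\|$ and $t=r/\|x\|$. Below, $d\theta$ is surface measure on the unit sphere of $\mathbb R^d$, or counting measure if $d=1$.

**Lemma 2.3.** *There are measures $\mu_0,\dots,\mu_k$ on $\mathbb R$, depending on $(b,G_S,\lambda)$ but not on $d$ or $s$, with the following property. For Borel $F\ge0$ and $\nu=m-T-d$,*
$$
\mathbb E\sum_{\substack{\text{stationary points}\\ |J|=T}}F(\theta,t)
=\varphi_d(s)\int\!\!\int_{Y>s^T\theta}F(\theta,Y-s^T\theta)\,
\frac{(Y-s^T\theta)^{\nu-1}}{(\nu-1)!}\,\mu_T(dY)\,d\theta. \tag{6}
$$

*Proof.* We use the Kac–Rice formula [18, Theorem 6.2 and Proposition 6.5]. Let $Z$ be a Gaussian field from an open subset of $\mathbb R^L$ to $\mathbb R^L$, with smooth paths and nondegenerate values. Then the expected counting measure of its zeros has density
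$$
p_{Z(\omega)}(0)\ \mathbb E\big[\,|\det DZ(\omega)|\ \big|\ Z(\omega)=0\,\big],
$$
where $p_{Z(\omega)}$ is the density of $Z(\omega)$. We apply this in local charts and local orthonormal frames.

Fix $J\subset S$ with $|J|=T$, and fix signs $v$ on $J$. The unit vectors $u\notin\operatorname{span}G_J$ with $G_J^Tu=\lambda v$ form either the empty set or a sphere of dimension $\kappa=m-T-1$. Its tangent space at $u$ is $\mathcal T=\{u,G_J\}^\perp$. Let $\Pi$ project onto $\mathcal T$, and put $P=I_m-uu^T$ and $q=b-G_J\xi_J$. Consider
$$
Z(u,\xi_J,x)=\big(P(Xx-q),\ X^Tu-s\big)\in u^\perp\times\mathbb R^d.
$$
The domain and the target both have dimension $m-1+d$. At a zero, $q-Xx=ru$ with $r=u^Tq-s^Tx$. The stationary points with this $J$ and $v$ are therefore the zeros in the deterministic Borel set
$$
\{\|G_S^Tu\|_\infty\le\lambda,\ \operatorname{sign}\xi_J=v,\ u^Tq>s^Tx\}.
$$

Write $x=a\theta$ with $a>0$. The two components of $Z$ are independent, so
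$$
p_Z(0)=\varphi_d(s)\,(2\pi a^2)^{-(m-1)/2}e^{-\|Pq\|^2/(2a^2)}.
$$
At a zero, the derivative of $Z$ is
$$
(\dot u,\dot\xi,\dot x)\mapsto\big(r\dot u+PG_J\dot\xi+PX\dot x,\ X^T\dot u\big).
$$
Split $u^\perp=\mathcal T\oplus\operatorname{span}(PG_J)$ and set $\Delta=\det(G_J^TPG_J)^{1/2}$. The derivative is block triangular in this splitting, and
$$
|\det DZ|=\Delta\left|\det\begin{pmatrix}rI_\kappa&\Pi X\\ X^T\Pi&0\end{pmatrix}\right|
=\Delta\,r^{\kappa-d}\det(X^T\Pi X).
$$

Conditioning on $Z=0$ fixes $\Pi X\theta=\Pi b/a$. The restriction of $\Pi X$ to $\theta^\perp$ remains a $\kappa\times(d-1)$ standard Gaussian matrix. Gram–Schmidt orthogonalization then gives
$$
\mathbb E\big[\det(X^T\Pi X)\,\big|\,Z=0\big]=\frac{\|\Pi b\|^2}{a^2}\,\frac{(\kappa-1)!}{(\kappa-d)!}.
$$

Put $Y=u^Tq/a$, so that $r=a(Y-s^T\theta)$. We have $\kappa-d=\nu-1$ and $dx=a^{d-1}\,da\,d\theta$. Multiplying the factors, the expected counting measure is $\varphi_d(s)\frac{(Y-s^T\theta)^{\nu-1}}{(\nu-1)!}\,d\theta$ times
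$$
(\kappa-1)!\,\Delta\,\|\Pi b\|^2\,a^{\kappa-3}(2\pi a^2)^{-(m-1)/2}e^{-\|Pq\|^2/(2a^2)}\,du\,d\xi_J\,da. \tag{7}
$$
Neither (7) nor $Y$ involves $d$, $s$ or $\theta$. Restrict (7) to $\{\|G_S^Tu\|_\infty\le\lambda,\ \operatorname{sign}\xi_J=v\}$, take its image under $Y$, and sum over $J$ and $v$. This defines $\mu_T$ and proves (6). ∎

#### 2.4.2 Calibration

All dependence on the signal and the noise now sits in the measures $\mu_T$. They are the same for every $d$, so we can learn about them from $d=1$. For $\alpha>0$ and integers $i,j\ge1$, define
$$
K^j\mu(\alpha)=\int_{Y>\alpha}\frac{(Y-\alpha)^{j-1}}{(j-1)!}\,\mu(dY),\qquad
\Psi_i(\alpha)=\int_0^\infty a^{i-1}e^{-\alpha a-a^2/2}\,da.
$$
Set $K^0\mu=\mu$, and identify a function with the measure that has it as density.

**Lemma 2.4.** *If $m-k\ge2$, then as measures on $(0,\infty)$,*
$$
\sum_{T=0}^kK^{m-T-i}\mu_T=\Psi_i,\qquad i=1,\dots,m-k. \tag{8}
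$$

*Proof.* Fix $\alpha>0$. Consider the LASSO with columns $G_S$ and one extra column $(\lambda/\alpha)X$, where $X\sim\mathcal N(0,I_m)$. It has $k+1<m$ columns, so case 1 of Lemma 2.1 applies. Almost surely, the extra coefficient is nonzero exactly when $|X^Tu^\emptyset|>\alpha$. Since $\|u^\emptyset\|=1$, symmetry shows that it is positive with probability $Q(\alpha)$.

By (3) and Lemma 2.1, the indicator of this event almost surely equals the number of stationary points with $d=1$, $s=\alpha$ and $\theta=+1$. Thus (6) gives
$$
Q(\alpha)=\varphi_1(\alpha)\sum_TK^{m-T-1}\mu_T(\alpha).
$$
Because $Q/\varphi_1=\Psi_1$, this is (8) for $i=1$.

In particular, $K^{m-T-1}\mu_T$ is finite at every $\alpha>0$. Hence $K^j\mu_T$ is locally finite on $(0,\infty)$ for $0\le j\le m-T-1$. In the sense of distributions, $-(K^j\mu_T)'=K^{j-1}\mu_T$ and $-\Psi_i'=\Psi_{i+1}$. Differentiating $i-1$ times proves (8). ∎

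### 2.5 Back from the Smaller Programs to the LASSO

In (6), the power of $t=Y-s^T\theta$ depends on $T$, which prevents us from summing over $T$ with (8). Multiplying the residual by a Beta variable removes this dependence.

Fix an integer $\ell$ with $1\le\ell\le m-k$. On the event $\{V\le m-k-\ell\}$ we have $\nu\ge\ell$ and $r>0$. On that event, and given the data, draw
$$
B\sim\operatorname{Beta}(\ell,\nu-\ell),\qquad\text{with } B=1 \text{ if }\nu=\ell.
$$
Drawing $B$ requires only $\ell$ and the observed value of $\nu$. Let $\Gamma\sim\operatorname{Gamma}(\ell,1)$ be independent of $h$.

**Theorem 2.5 (Off-support error).** *Under (A1)–(A2), for every bounded Borel $F$,*
$$
\mathbb E\Big[F\Big(G_{S^c}^Tu,\ \frac{\hat x_{S^c}}{Br}\Big);\ V\le m-k-\ell\Big]
=\mathbb E\Big[F\Big(\operatorname{clip}(h),\ \frac{\eta(h)}{\Gamma}\Big);\ \|\eta(h)\|_0\le m-k-\ell\Big]. \tag{9}
$$

*Proof.* Fix $I\subset S^c$ with $d=|I|\le m-k-\ell$, and signs $v$ on $I$. We match the parts of the two sides on which $\hat x_{S^c}$, respectively $\eta(h)$, has support $I$ and signs $v$.

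By (3) and Lemma 2.1, the LASSO event almost surely coincides with the intersection of two events:

* the solution of $(\mathrm P_I)$ has signs $v$ on $I$;
* $|g_j^Tu^I|<\lambda$ for all $j\in S^c\setminus I$.

On this intersection the two programs have the same solution. Since $k+d<m$, we have $\|u^I\|=1$. The scores in the second event are therefore i.i.d. $\mathcal N(0,1)$ and independent of $(\mathrm P_I)$. The Gaussian side factorizes in the same way, with the $h_j$ in place of these scores. It remains to match the coordinates in $I$, and we may assume $d\ge1$.

Take $X=G_I$ and $s=\lambda v$. On both sides, the scores on $I$ equal $s$. Let $\theta$ range over the open orthant with signs $v$, so that $\alpha=s^T\theta>0$. By Lemma 2.1, there is almost surely one stationary point with such a $\theta$ if the first event occurs, and none otherwise. Thus (6) gives the joint law of $(T,\theta,t)$ on that event. Also $\hat x_I/(Br)=\theta/\tau$, where $\tau=Bt$.

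For $\nu>\ell$, the conditional density of $\tau$ is
$$
\frac{(\nu-1)!}{t^{\nu-1}}\cdot\frac{\tau^{\ell-1}}{(\ell-1)!}\cdot\frac{(t-\tau)^{\nu-\ell-1}}{(\nu-\ell-1)!},\qquad 0<\tau<t.
$$
The first factor cancels the corresponding factor in (6). The contribution of each $T$ to the law of $(\theta,\tau)$ is therefore
$$
\varphi_d(s)\,\frac{\tau^{\ell-1}}{(\ell-1)!}\,\big(K^{m-T-d-\ell}\mu_T\big)(\alpha+d\tau)\,d\theta.
$$
For $\nu=\ell$ we have $\tau=t$, and the same expression follows directly from (6). Now sum over $T$ and apply Lemma 2.4 with $i=d+\ell\le m-k$. The density of $(\theta,\tau)$ is
$$
\varphi_d(s)\,\frac{\tau^{\ell-1}}{(\ell-1)!}\,\Psi_{d+\ell}(\alpha+\tau). \tag{10}
$$

On the Gaussian side, write $h_I=s+a\theta$. The pair $(a,\theta)$ has density $\varphi_d(s)\,a^{d-1}e^{-\alpha a-a^2/2}$, and $\eta(h_I)/\Gamma=\theta/\tau$ with $\tau=\Gamma/a$. Given $a$, this $\tau$ has density $a^\ell\tau^{\ell-1}e^{-a\tau}/(\ell-1)!$. Integrating over $a$ gives (10) again. ∎

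Two cases need no randomization.

* With $\ell=1$, the direction of $\hat x_{S^c}$ has exactly the law of the direction of $\eta(h)$, on outcomes with fewer than $m-k$ nonzero entries. If $m>n$, these are all the outcomes.
* For $k=0$ and $d<m$, take $\ell=m-d$. On outcomes with $d$ nonzero entries, $\hat x/r$ has the law of $\eta(h)/\Gamma$ with $\Gamma\sim\operatorname{Gamma}(m-d,1)$.

### 2.6 Extending the Result

The off-support columns may be correlated with one another.

**Theorem 2.6.** *Replace (A1) by the assumption that the rows of $G_{S^c}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$, and independent of $(y,A_S)$. Then (9) holds with $h\sim\mathcal N(0,\Sigma)$ and*
$$
\eta(h)=\arg\min_x\ \tfrac12x^T\Sigma x-h^Tx+\lambda\|x\|_1,\qquad \operatorname{clip}(h)=h-\Sigma\eta(h).
$$

*Proof.* Fix $I$ and $v$ as before, and let $I'=S^c\setminus I$. The Gaussian event has the candidate solution $\eta_I=\Sigma_{II}^{-1}(h_I-\lambda v)$. Given $G_I$, on the event $G_I^Tu^I=\lambda v$, the vector $G_{I'}^Tu^I$ has law
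$$
\mathcal N\big(\lambda\Sigma_{I'I}\Sigma_{II}^{-1}v,\ \Sigma_{I'I'}-\Sigma_{I'I}\Sigma_{II}^{-1}\Sigma_{II'}\big).
$$
Given $h_I$, the vector $h_{I'}-\Sigma_{I'I}\eta_I$ has the same law. So the factors for $I'$ agree.

For the coordinates in $I$, take
$$
X=G_I\Sigma_{II}^{-1/2},\qquad s=\lambda\Sigma_{II}^{-1/2}v,\qquad x=\Sigma_{II}^{1/2}\hat x_I.
$$
The orthant is replaced by its image under $\Sigma_{II}^{1/2}$, on which $s^T\theta>0$ still holds. The vector $\Sigma_{II}^{-1/2}h_I=s+\Sigma_{II}^{1/2}\eta_I$ is standard Gaussian. Both derivations of (10) now apply unchanged. ∎

## 3. Results

### 3.1 Arbitrary Signal and Noise

We return to (A1)–(A2), and write $\mathrm{Bin}$ for a $\operatorname{Binomial}(N,p)$ variable.

**Theorem 3.1 (False alarms).** *For every $I\subset S^c$ with $|I|<m-k$,*
$$
\mathbb P(\hat S\setminus S=I)=p^{|I|}(1-p)^{N-|I|}.
$$
*Moreover, $\mathbb P(V\ge j)\le\mathbb P(\mathrm{Bin}\ge j)$ for all $j$, with equality for $j\le m-k$.*

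*Proof.* If either $\hat S\setminus S$ or $\mathcal I$ has fewer than $m-k$ elements, then $|\hat S|<m$. So $r>0$, and the two sets agree by (4). Both claims now follow from (4) and Theorem 2.2. ∎

Define the *interpolation threshold* of the instance by
$$
\Lambda=\sup\{\lambda>0:\ \text{some minimizer of (1) satisfies }Ax=y\},
$$
with $\sup\emptyset=0$. Let $|h|_{(j)}$ be the $j$-th largest of $|h_1|,\dots,|h_N|$, and set it to zero for $j>N$.

**Theorem 3.2 (Critical parameter).** *For every $\lambda>0$,*
$$
\mathbb P(|h|_{(m)}>\lambda)\ \le\ \mathbb P(\Lambda>\lambda)\ \le\ \mathbb P(|h|_{(m-k)}>\lambda). \tag{11}
$$
*The gap in the second inequality is at most $\mathbb P(S\not\subset\hat S)$. Neither bound can be improved under (A1)–(A2).*

*Proof.* By rescaling $u$ in (3), an interpolating minimizer remains optimal for every smaller $\lambda$. In case 2 of Lemma 2.1 we have $\|u\|<1$, so it also remains optimal for slightly larger $\lambda$. Hence $\{\Lambda>\lambda\}=\{r=0\}$ almost surely. Lemma 2.1 and (4) give three implications:
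$$
r=0\ \Rightarrow\ |\mathcal I|\ge m-k,\qquad
r>0\ \Rightarrow\ |\mathcal I|<m,\qquad
r>0,\ S\subset\hat S\ \Rightarrow\ |\mathcal I|<m-k.
$$
By Theorem 2.2, $\mathbb P(|\mathcal I|\ge j)=\mathbb P(|h|_{(j)}>\lambda)$. This proves (11) and the bound on the gap.

For sharpness, take $S=\{1,\dots,k\}$, $g_j=te_j$ for $j\in S$, and $b=t(e_1+\dots+e_k)+e_{k+1}$.

If $0<t<\lambda$, no column of $S$ is ever selected. Then $r=0$ forces $|\mathcal I|\ge m$, so the lower bound is attained.

Now let $t\to\infty$. The optimal cost is at most $1+\lambda k$. Let $M$ be the largest absolute entry of $G_{S^c}$. Any $x$ that vanishes at an index of $S$ costs at least $t\min(1,\lambda/M)$. Hence $\mathbb P(S\not\subset\hat S)\to0$, and the upper bound is approached. ∎

In the proportional limit, the two order statistics in (11) approach the two constants in (2). The theorem also gives a finite-sample test of sparsity. For Gaussian $A$, the right side of (11), evaluated at the observed $\lambda=\Lambda$, is a valid p-value for the hypothesis $\|x_0\|_0\le k$. This holds for any nonzero noise independent of $A$.

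Next, when $r>0$, define
$$
Z=G^Tu+\frac{\nu}{r}\,\hat x.
$$
This is the degrees-of-freedom adjusted debiased estimate of [7–9], divided by its estimated standard deviation $r/\nu$.

**Theorem 3.3 (Debiased coordinates).** *Let $1\le\ell\le m-k$. The data can be coupled with $h$ so that, for every $0<\epsilon\le1/10$, with probability at least*
$$
1-6e^{-\ell\epsilon^2/4}-\mathbb P(\mathrm{Bin}>m-k-\ell),
$$
*we have $r>0$ and*
$$
|Z_j-h_j|\le4\epsilon\,(|h_j|-\lambda)_+\qquad\text{for all } j\notin S.
$$

*Proof.* By (9), we can construct the data, $B$, $h$ and $\Gamma$ on one space so that the two events in (9) coincide and the arguments of $F$ agree on them. On this common event,
$$
Z_{S^c}-h=\Big(\frac{\nu B}{\Gamma}-1\Big)\eta(h).
$$
Given the data, $B$ has the law of $\Gamma'/\Gamma''$, where $\Gamma'$ and $\Gamma''$ are the sums of the first $\ell$ and the first $\nu$ terms of an i.i.d. standard exponential sequence. By the Chernoff bound, a Gamma variable of shape $j\ge\ell$ lies in $[(1-\epsilon)j,(1+\epsilon)j]$ except with probability at most $2e^{-\ell\epsilon^2/4}$. Apply this to $\Gamma$, $\Gamma'$ and $\Gamma''$. Outside the three exceptional events,
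$$
1-4\epsilon\le\frac{1-\epsilon}{(1+\epsilon)^2}\le\frac{\nu B}{\Gamma}\le\frac{1+\epsilon}{(1-\epsilon)^2}\le1+4\epsilon. \qquad ∎
$$

The inequality $Np<m-k$ is equivalent to $\lambda>\lambda^0_{\rm crit}$. Consider the regime of [1], where $m/n\to\delta\in(0,1)$ and $k/m\to\gamma\in(0,1)$, and fix $\lambda>\lim\lambda^0_{\rm crit}$. Take $\ell=\lfloor(m-k-Np)/2\rfloor$, which is of order $n$. Hoeffding's inequality bounds the binomial tail by $e^{-2\ell^2/N}$. Hence, uniformly over signals and noise,
$$
\|Z_{S^c}-h\|_\infty=O_P\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad \|Z_{S^c}-h\|=O_P(1).
$$

### 3.2 Small Noise

Now let all of $A$ be Gaussian, let $z\sim\mathcal N(0,\sigma^2I_m)$, and let $x_0$ have exactly $k\ge1$ nonzero entries. Put
$$
D(\lambda)=k(1+\lambda^2)+N\,\mathbb E\,\eta(h_1)^2.
$$
We use the following bound [19, Theorem 3.1]. For $0<t<\sqrt{m-1}-\sqrt{D(\lambda)}$, with probability at least $1-5e^{-t^2/32}$,
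$$
\|\hat x-x_0\|\le2\|z\|\,\frac{\sqrt{D(\lambda)}+t}{\sqrt{m-1}-\sqrt{D(\lambda)}-t}. \tag{12}
$$

**Theorem 3.4.** *If $D(\lambda)<m-1$, then*
$$
\limsup_{\sigma\to0}\big|\mathbb P(\Lambda>\lambda)-\mathbb P(|h|_{(m-k)}>\lambda)\big|
\le5e^{-(\sqrt{m-1}-\sqrt{D(\lambda)})^2/32}. \tag{13}
$$
*In the proportional regime, suppose that $\lim D(\lambda^0_{\rm crit})/m<1$, and set*
$$
p_0=\frac{m-k}{N},\qquad s_n=\frac{\sqrt{p_0(1-p_0)}}{2\varphi_1(\lambda^0_{\rm crit})\sqrt N}.
$$
*Then for every real $c$,*
$$
\lim_{n\to\infty}\limsup_{\sigma\to0}\big|\mathbb P(\Lambda>\lambda^0_{\rm crit}+c\,s_n)-Q(c)\big|=0.
$$

*Proof.* If $S\not\subset\hat S$, then $\|\hat x-x_0\|\ge\min_{j\in S}|(x_0)_j|>0$. So (12) gives $\limsup_{\sigma\to0}\mathbb P(S\not\subset\hat S)\le5e^{-t^2/32}$. Let $t$ increase to its upper limit and apply Theorem 3.2 to get (13).

At $\lambda=\lambda^0_{\rm crit}+c\,s_n$, the right side of (13) tends to zero. A Taylor expansion gives
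$$
Np=m-k-c\sqrt{Np_0(1-p_0)}+O(1).
$$
The central limit theorem for the binomial law then yields $\mathbb P(\mathrm{Bin}\ge m-k)\to Q(c)$. ∎

## 4. Example and Conclusion

Take the dimensions simulated in [1]: $n=500$, $m=150$ and $k=20$. At $\lambda=1.5$, Theorem 3.1 and Hoeffding's inequality put the number of false alarms within total variation distance $2\cdot10^{-8}$ of $\operatorname{Binomial}(480,\,2Q(1.5))$. This law has mean about $64.1$ and standard deviation about $7.5$, for every signal and every $\sigma>0$. The interpolation threshold lies stochastically between the 150th and the 130th largest of 480 absolute Gaussians. The corresponding population quantiles are about $1.01$ and $1.10$.

The exactness comes from the unsquared loss. Whenever (1) does not interpolate, its dual solution has unit length, so a fresh Gaussian column violates the dual constraint with the same probability $p$ whatever has already been selected.

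Our statements concern one value of $\lambda$ at a time and do not describe the joint law along the regularization path. The amplitude law (9) leaves out outcomes with $m-k$ or more false alarms, which are typical when $\lambda<\lambda^0_{\rm crit}$. Theorems 2.2 and 3.2 hold in that range as well.
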